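# Learning the Oracle Sampling Rule for $U$-Statistics in Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The best rule for sampling labels for a $U$-statistic depends on its Hoeffding projections, and these depend on the labels that have not been collected. Existing theory assumes that the rule has been estimated accurately, is asymptotic, and excludes degenerate kernels. We prove that the rule can be learned for every kernel. For a statistic of order $r$, our procedure uses $r$ rounds of labeling and is exactly unbiased. It matches the variance criterion of an oracle that knows every projection, using a constant multiple of the oracle's budget. The constant depends only on $r$ and on a bound on the overconfidence of the predictions. With just $1+\varepsilon$ times the budget, the procedure satisfies an oracle inequality whose leading constant is $1+\varepsilon$ on whichever Hoeffding order dominates. Consequently, consistent predictions, with no rate of convergence, give the oracle variance at an unknown order of degeneracy. We also construct finite-sample confidence sets of oracle width. Lower bounds show that $r$ rounds are necessary, and that a constant loss is unavoidable when two orders compete.

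## 1 Introduction

Many measures of dispersion, dependence and fit are estimated by a $U$-statistic (Hoeffding, 1948),
$$
U=\binom nr^{-1}\sum_{I\subseteq[n],\,|I|=r}h\big((X_i,Y_i)_{i\in I}\big),
$$
where $h$ is a known symmetric kernel. In active inference (Zrnic and Candès, 2024), the covariates $X_i$ and a predictive model are available, but only about $m$ labels $Y_i$ can be collected. Unit $i$ is labeled with probability $\pi_i$, and inverse probability weighting removes the bias of the predictions. The design problem is to choose $\pi$.

Wang, Huo, Peng and Zou (2026) showed that, for a non-degenerate kernel, the asymptotically optimal rule is governed by the first Hoeffding projection. Their limit theory assumes that the fitted rule is uniformly within $O_p(n^{-1/2})$ of its target. They leave open both finite-sample guarantees for learned rules and optimal sampling under degeneracy.

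These two questions share an obstacle. For a mean, the contribution of a unit depends only on its own label. For a $U$-statistic it depends on all the other labels, so learning where to sample is itself a problem of estimating $U$-statistics. Near degeneracy, the error in a pilot estimate of the first projection is as large as the variance being minimized. If the kernel changes with $n$, the number of quantities to be learned can also far exceed the budget.

We show that this obstacle can be overcome for every kernel. Our contributions are as follows.

- **An oracle inequality for all kernels.** A rule learned in $r$ rounds matches the best rule chosen with knowledge of every projection, at a constant multiple of its budget (Theorem 2.3). There is no remainder term and no dependence on $n$, on the kernel, or on the dimension of the data. For binary labels and uninformative predictions, the result holds for every fixed labeling, with no assumption at all.
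- **The sharp constant.** With $1+\varepsilon$ times the budget, the leading constant is $1+\varepsilon$ simultaneously for every Hoeffding order (Theorem 2.4). For a fixed kernel this gives the oracle variance without knowing whether, or to what order, the kernel is degenerate (Corollary 2.5).
- **Finite-sample inference.** The same samples give confidence sets with guaranteed coverage and with width of the order of the oracle standard deviation (Theorem 2.6).
- **Lower bounds.** The number of rounds cannot be reduced, the budget factor must grow with $r$, and the sharp constant cannot hold when two orders are comparable (Theorem 3.1).

The procedure works downward through the Hoeffding expansion. The component of order $r$ is known before any label is seen, and the error in estimating order $k$ involves only the orders above $k$. A good rule for the higher orders is therefore a good pilot design for the next one. This yields a constant factor. To reach $1+\varepsilon$, we also make each rule stable against small additions to the budget. Stability prevents pilot noise from concentrating on the few units where an undetected lower-order term could matter.

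### 1.1 Related works

**$U$-statistics.** Kim, Wasserman, Balakrishnan and Neykov (2024) study semi-supervised $U$-statistics, including a pairwise estimator that adapts to degeneracy. Their labeled sample is given rather than chosen. Our estimator is in the spirit of theirs and of higher-order influence functions (Robins et al., 2008). Our contribution concerns the sampling rule. Cai, Hu and Li (2026) develop asymptotic anytime-valid inference for fully observed $U$-statistics.

**Active inference.** Besides Wang et al. (2026), Ma and Candès (2026) optimize label allocation for $U$-statistics through the first-order projection. Other recent work treats sequential mean estimation (Sfyraki and Wang, 2026) and fixed-size sampling (Skalnes and Oberst, 2026). Learning a Neyman allocation for a linear statistic is well studied (Hahn, Hirano and Karlan, 2011; Dai, Gradu and Harshaw, 2023). There the unknowns are conditional variances. Here a predictive model supplies the conditional uncertainty, and the unknowns are the projections. Sequential allocation for a product of parameters (Shapiro, 1985) is an early instance of this second problem.

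**Query complexity.** For binary labels without predictions, our estimator is the sampled polynomial used by Aaronson and Ambainis (2018); see Aaronson et al. (2021) for a correction to their non-adaptive analysis. Bravyi et al. (2021) use adaptive importance sampling for the polynomials arising from quantum circuits. The idea of working down from the top degree goes back to bounds for exact decision trees by Nisan and Smolensky (see Buhrman and de Wolf, 2002) and Midrijanis (2004). Two of our lower bounds adapt the standard tribes and pointer-chasing examples from that area.

## 2 Active Inference with a Learned Sampling Rule

### 2.1 Fully augmented $U$-statistic

We condition on the covariates, except in Corollary 2.5. The labels lie in an arbitrary measurable space and are independent, with unknown laws $P_1,\dots,P_n$. Point masses are allowed, so fixed labelings are covered. The predictive model gives a known law $Q_i$ for each label.

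The kernel may depend on $n$. It is bounded and measurable, although its bound enters none of the finite-sample results. It may be vector-valued, as is the gradient of a $U$-risk, in which case errors are measured in Euclidean norm.

**Assumption 2.1 (Bounded overconfidence).** There is a known $\kappa\ge1$ such that, for every $i$ and every bounded measurable $g$ with $\int g\,dQ_i=0$,
$$
\int g^2\,dP_i\le\kappa\int g^2\,dQ_i .
$$

This holds if $dP_i/dQ_i\le\kappa$. If there are finitely many classes and each has predicted probability at least $\eta$, it holds for every $P_i$ with $\kappa=1/\eta$. If the labels are binary and $Q_i$ is uniform, it holds for every $P_i$ with $\kappa=1$.

For finite signed measures $\nu=(\nu_1,\dots,\nu_n)$, let $U(\nu)$ be the integral of $U$, as a function of the labels, against $\nu_1\otimes\cdots\otimes\nu_n$. For $S\subseteq[n]$ and hypothetical labels $a=(a_i)_{i\in S}$, define
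$$
D_S(a)=U(\nu),\qquad \nu_i=\delta_{a_i}-Q_i\ \ (i\in S),\qquad \nu_j=\delta_{Y_j}\ \ (j\notin S).
\tag{1}
$$
These are the Hoeffding projections of the pool, centered at the predictions. For example, $D_{\{i\}}$ is $r/n$ times the centered leave-one-out estimate of the first projection.

The function $D_S$ does not involve $Y_S=(Y_i)_{i\in S}$, and it integrates to zero against $Q_i$ in each argument. Only tuples $I\supseteq S$ contribute to it. Hence $D_S=0$ when $|S|>r$, and $D_S$ involves no labels when $|S|=r$.

A *rule* is a vector $\pi\in(0,\infty)^n$ with budget $|\pi|=\sum_i\pi_i$. A *round* with rule $\pi$ draws independent $\xi_i\sim\mathrm{Ber}(\min\{\pi_i,1\})$ and collects the labels with $\xi_i=1$. Put
$$
w_i=\frac{\xi_i}{\min\{\pi_i,1\}},\qquad \hat\nu_i=Q_i+w_i(\delta_{Y_i}-Q_i),\qquad \hat U=U(\hat\nu).
$$
For $r=1$, this is the usual augmented inverse probability weighted estimator. For $r\ge2$, it also uses partly labeled tuples. Let $\hat D_S$ be defined by (1) with $\hat\nu_j$ in place of $\delta_{Y_j}$.

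### 2.2 Oracle sampling rule

Write $\omega(p)=(1/p-1)_+$ and $\omega_S(\pi)=\prod_{i\in S}\omega(\pi_i)$. Let $\|\cdot\|$ be the norm of $L^2(Q_S)$, where $Q_S=\bigotimes_{i\in S}Q_i$. The variance criterion is
$$
\mathcal V(\pi)=\sum_{k=1}^r\mathcal V_k(\pi),\qquad \mathcal V_k(\pi)=\sum_{|S|=k}\|D_S\|^2\,\omega_S(\pi).
\tag{2}
$$
It depends on the unobserved labels through $D_S$. For a non-random rule, set $V_k(\pi)=\mathbb E\mathcal V_k(\pi)$ and $V(\pi)=\mathbb E\mathcal V(\pi)$.

**Proposition 2.2 (Unbiasedness and variance).** For a non-random rule $\pi$, we have $\mathbb E[\hat U\mid Y]=U$. Under Assumption 2.1,
$$
\mathbb E|\hat U-U|^2=\sum_{S\ne\emptyset}\mathbb E|D_S(Y_S)|^2\,\omega_S(\pi)\le\sum_{k=1}^r\kappa^kV_k(\pi).
$$
The error equals $V(\pi)$ if every $Q_i=P_i$, or if the labels are binary and every $Q_i$ is uniform.

By unbiasedness, the mean squared error for $\mathbb EU$ is the full-data variance plus $\mathbb E|\hat U-U|^2$. Only the second term depends on the rule.

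Minimizing $\mathcal V_1$ gives $\pi_i\propto\|D_{\{i\}}\|$, truncated at one. This is the counterpart of the rule of Wang et al. (2026), and $\mathcal V_2$ is the counterpart of the criterion they propose for degenerate kernels. Our strongest benchmark is an oracle that sees all the $D_S$ and attains
$$
\mathcal V^*(m)=\inf_{|\pi|\le m}\mathcal V(\pi).
$$

### 2.3 Active $U$-statistics and oracle inequalities

In the following algorithm, $\rho$ ranges over vectors with nonnegative entries.

> **Algorithm 1: Top-down active $U$-statistic**
>
> **Input:** step budget $b>0$, main budget $M\ge0$, weight $\Lambda\ge1$.
>
> Set $\pi^{(r+1)}_i=b/n$ for all $i$. For $k=r,r-1,\dots,1$:
>
> 1. If $k=r$, put $\hat D_S=D_S$ for $|S|=r$. Otherwise, run a fresh round with rule $\pi^{(k+1)}$ and compute $\hat D_S$ for $|S|=k$. Define $\hat{\mathcal V}_k(\pi)=\sum_{|S|=k}\|\hat D_S\|^2\omega_S(\pi)$.
> 2. Obtain $\pi'$ from $\pi^{(k+1)}$ by raising the entry of every labeled unit to at least one.
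> 3. Put $\pi''=\pi'+\rho$, where $\rho$ minimizes $\hat{\mathcal V}_k(\pi'+\rho)$ subject to $|\rho|\le b$. Let $A_k=\hat{\mathcal V}_k(\pi'')$.
> 4. Put $\pi^{(k)}=\pi''+\rho$, where $\rho$ minimizes $\hat{\mathcal V}_k(\pi''+\rho)+A_k|\rho|/b$. Take $\rho=0$ if $A_k=0$.
>
> Put $\hat\pi=\pi^{(1)}+\rho$, where $\rho$ minimizes $\sum_k\Lambda^k\hat{\mathcal V}_k(\pi^{(1)}+\rho)$ subject to $|\rho|\le M$.
>
> **Output:** $\hat U$ from a fresh round with rule $\hat\pi$.

There are $r$ rounds. The output is unbiased for $U$ given the labels, whether or not Assumption 2.1 holds.

Comparison with $\rho=0$ shows that line 4 adds at most $b$ to the budget. The unlabeled units therefore carry total probability at most $(2r+1)b$ in each round, plus $M$ in the last. Since a label is paid for only once,
$$
\mathbb E[\text{number of labels}]\le M+3r^2b.
\tag{3}
$$

**Theorem 2.3 (Oracle inequality for every kernel).** Under Assumption 2.1, run Algorithm 1 with $b=48\kappa rm$ and $M=0$. It uses at most $144\kappa r^3m$ labels in expectation, and
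$$
\mathbb E|\hat U-U|^2\le\mathbb E\,\mathcal V^*(m).
$$

For a fixed binary labeling and uniform $Q_i$, the right side is the smallest variance that any rule of budget $m$ achieves on that labeling. The rule may be chosen after seeing all $n$ labels.

The gains from active inference are often constant factors, so the constant matters. The next theorem makes it sharp.

**Theorem 2.4 (Sharp oracle inequality).** Let $\varepsilon\in(0,1)$. There are $\Lambda$ and $C$, depending only on $(r,\kappa,\varepsilon)$, with the following property. Under Assumption 2.1, run Algorithm 1 with $b=\varepsilon m/(3r^2)$ and $M=m$. It uses at most $(1+\varepsilon)m$ labels in expectation. For every $d\in\{1,\dots,r\}$ and every non-random $\pi^\circ\in(0,1/2]^n$ with $|\pi^\circ|\le m$,
$$
\begin{aligned}
\mathbb E\,\mathcal V(\hat\pi)&\le(1+\varepsilon)V_d(\pi^\circ)+C\sum_{k\ne d}V_k(\pi^\circ),\\
\mathbb E|\hat U-U|^2&\le(1+\varepsilon)\kappa^dV_d(\pi^\circ)+C\sum_{k\ne d}V_k(\pi^\circ).
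\end{aligned}
$$

The comparator $\pi^\circ$ may depend on the unknown laws $P_i$. The algorithm is given neither $\pi^\circ$ nor $d$. It is always within a constant factor of the comparator, and it is nearly as good whenever one order dominates. The restriction $\pi_i^\circ\le1/2$ cannot simply be dropped, by Theorem 3.1(a).

**Fixed kernels.** Now let $Z_i=(X_i,Y_i)$ be i.i.d., with conditional label law $P_x$, and fix a bounded scalar kernel. Set $\theta^*=\mathbb Eh$ and
$$
h_k(z_1,\dots,z_k)=\mathbb Eh(z_1,\dots,z_k,Z_{k+1},\dots,Z_r).
$$
Let $d$ be the least $k$ for which $h_k$ is not almost surely constant. Obtain $g_d$ from $h_d$ by centering each label under $P_{x_i}$, and put $s_d=\mathbb E[g_d^2\mid X_1,\dots,X_d]$. Define
$$
\sigma_d^2=d!\binom rd^2\inf_\varphi\ \mathbb E\left[\frac{s_d}{\varphi(X_1)\cdots\varphi(X_d)}\right],
$$
where $\varphi$ is bounded away from zero and infinity and $\mathbb E\varphi(X)=1$. This is the oracle constant for rules $\pi_i=(m/n)\varphi(X_i)$ when the true conditional laws serve as predictions.

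**Corollary 2.5 (Adaptation to unknown degeneracy).** Suppose $m\to\infty$ and $m/n\to0$. Let $Q_i=Q_{n,X_i}$ for non-random predictive laws satisfying
$$
\kappa^{-1}\le dP_x/dQ_{n,x}\le\kappa,\qquad \mathbb E\,\mathrm{TV}(P_X,Q_{n,X})\to0 .
$$
Then the estimator of Theorem 2.4 satisfies
$$
\limsup_{n\to\infty}\ m^d\,\mathbb E(\hat U-\theta^*)^2\le(1+\varepsilon)\sigma_d^2 .
$$

For $d=1$, we have $\sigma_1^2=r^2\{\mathbb E\sqrt{\mathrm{Var}(h_1(Z)\mid X)}\}^2$. This is at most the oracle constant of Wang et al. (2026), since a conditional variance is at most the conditional mean squared error of any prediction. No rate of convergence is required of the predictions or of the learned rule.

**Computation.** The minimizations in Algorithm 1 need not be convex when probabilities approach one. They become convex programs with $O(n^r)$ terms if $\omega(p)$ is replaced, on unlabeled units, by the log-convex upper bound $\max\{1,1/p\}$. The proof of Theorem 2.4 applies unchanged to this version, with $1/\pi_i^\circ$ in place of $\omega(\pi_i^\circ)$ on the right side.

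### 2.4 Variance estimation and confidence sets

The values $A_k$ computed by the algorithm also certify its accuracy. For $\beta\in(0,1]$, define successively for $k=r,\dots,1$
$$
R_k=2A_k+\frac2\beta\sum_{l>k}\binom lk\kappa^{l-k}R_l .
\tag{4}
$$

**Theorem 2.6 (Finite-sample confidence sets).** Suppose Assumption 2.1 holds. Let $\alpha\in(0,1)$, $\beta=\alpha/r$ and $\Delta^2=\beta^{-1}\sum_k\kappa^kR_k$. For any inputs to Algorithm 1,
$$
\mathbb P(|\hat U-U|\le\Delta)\ge1-\alpha .
$$
If $b=48\kappa r^3m/\alpha^2$, then $\mathbb E\Delta^2\le\mathbb E\mathcal V^*(m)$. With the inputs and any comparator of Theorem 2.4, $\mathbb E\Delta^2\le C'V(\pi^\circ)$, where $C'$ depends only on $(r,\kappa,\varepsilon,\alpha)$.

These sets cover the full-data statistic $U$. They use no limit distribution, so coverage holds at, near and away from degeneracy.

## 3 The Price of Learning the Rule

In the following theorem the labels are binary and every $Q_i$ is uniform, so $\kappa=1$. In parts (a) and (b), a procedure may choose its queries and its estimator in any randomized way. A round then means any batch of queries chosen before their answers are seen.

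**Theorem 3.1 (Lower bounds).** Let $r\ge2$, and let $q\ge r$ be an integer.

**(a) Budget.** For $m=2q$ there is a statistic of order $r$ with the following property. Suppose a procedure has mean squared error at most a finite multiple of $\mathcal V^*(m)$ on every labeling. Then it uses at least $rm/4$ labels in expectation on some labeling.

**(b) Rounds.** For $m=rq+1$ there is a statistic of order $r$ for which any such procedure with $r-1$ rounds uses at least $q^2/(r-1)$ labels in expectation on some labeling.

**(c) Competing orders.** There is an absolute $\varepsilon_0>0$ such that, for each $m\ge2$, some pairwise statistic and two label laws have the following property. Suppose a procedure ends with an independent sampling round with rule $\hat\pi$, and uses at most $(1+\varepsilon_0)m$ labels in expectation under both laws. Then under one of them
$$
\mathbb E\mathcal V(\hat\pi)\ge(1+\varepsilon_0)V(\pi^\circ)>0
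$$
for a non-random $\pi^\circ\in(0,1/2]^n$ with $|\pi^\circ|\le m$.

By (b), no constant multiple of the oracle's budget suffices with fewer than $r$ rounds. By (c), the constant $C$ in Theorem 2.4 cannot be replaced by $1+\varepsilon$.

## 4 Discussion

Several questions remain. First, the budget factor in Theorem 2.3 lies between orders $r$ and $r^3$, and we have not determined it. Second, our oracle samples units independently, as in Wang et al. (2026). We do not claim optimality against oracles that use dependent designs such as cluster sampling. Third, the confidence sets have the oracle order of width, but their constants are conservative and depend polynomially on $1/\alpha$. Finally, the results are theoretical, and the algorithm has not been evaluated empirically.

## Appendix A Technical proofs

### A.1 Conventions

Every minimization in Algorithm 1 has a continuous objective and can be restricted to a compact set. We fix measurable choices of the minimizers. All rules used by the algorithm have entries at least $b/n$, so every quantity it computes is bounded for fixed inputs.

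Let $\mathcal H_k$ be the history, consisting of the internal randomness and the collected labels, at the end of step $k$. Then $\mathcal H_r\subseteq\dots\subseteq\mathcal H_1$, and $\pi^{(r+1)}\le\dots\le\pi^{(1)}\le\hat\pi$ coordinatewise. Queries depend only on internal randomness and on labels already seen. Hence, given the history, the uncollected labels remain independent with laws $P_i$.

The function $\omega$ is nonincreasing. For $t\ge1$ it satisfies
$$
\omega(tp)\le\omega(p)/t\quad(p>0),\qquad \omega(p/t)\le2t\,\omega(p)\quad(0<p\le1/2).
\tag{5}
$$
Define
$$
e_k^2=\sum_{|S|=k}\|\hat D_S-D_S\|^2\,\omega_S(\pi^{(k+1)}),\qquad v_k=\mathbb E\,\mathcal V_k(\pi^{(k)}),
$$
so that $e_r=0$. For $J\subseteq[n]$, a superscript $J$ on $\mathcal V_k$, $\hat{\mathcal V}_k$, $e_k$ or $v_k$ restricts the defining sum to sets that meet $J$. Taking $J=[n]$ removes the restriction.

The triangle inequality in a weighted $L^2$ space gives
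$$
\Big|\hat{\mathcal V}^J_k(\pi)^{1/2}-\mathcal V^J_k(\pi)^{1/2}\Big|\le e_k^J\qquad\text{for all }\pi\ge\pi^{(k+1)}.
\tag{6}
$$
This holds for all such $\pi$ simultaneously. It is the reason that optimizing over $n$ probabilities incurs no complexity penalty.

### A.2 Useful lemmas

**Lemma A.1 (One round).** Consider a round with preceding history $\mathcal H$ and an $\mathcal H$-measurable rule $\pi$ that is at least one on labeled units. For every $S\subseteq[n]$, we have $\mathbb E[\hat D_S\mid\mathcal H,Y]=D_S$ and
$$
\mathbb E\big[\|\hat D_S-D_S\|^2\mid\mathcal H,Y\big]=\sum_{T\ne\emptyset,\ T\cap S=\emptyset}\omega_T(\pi)\int|D_{S\cup T}(a,Y_T)|^2\,dQ_S(a).
\tag{7}
$$
Under Assumption 2.1, Algorithm 1 consequently satisfies, for $k<r$ and any $\mathcal H_{k+1}$-measurable $J$,
$$
\mathbb E[(e_k^J)^2\mid\mathcal H_{k+1}]\le\sum_{l>k}\binom lk\kappa^{l-k}\,\mathbb E[\mathcal V_l^J(\pi^{(l)})\mid\mathcal H_{k+1}].
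\tag{8}
$$
Its output satisfies
$$
\mathbb E[|\hat U-U|^2\mid\mathcal H_1]\le\sum_{k=1}^r\kappa^k\,\mathbb E[\mathcal V_k(\hat\pi)\mid\mathcal H_1].
\tag{9}
$$

*Proof.* Write $\hat\nu_j=\delta_{Y_j}+(w_j-1)(\delta_{Y_j}-Q_j)$. Multilinearity gives
$$
\hat D_S(a)=\sum_{T\cap S=\emptyset}D_{S\cup T}(a,Y_T)\prod_{j\in T}(w_j-1).
$$
Given $(\mathcal H,Y)$, the variables $w_j-1$ are independent and centered, with variances $\omega(\pi_j)$. Products over different sets $T$ are therefore orthogonal. This proves unbiasedness and (7).

Only sets $T$ of unlabeled units contribute to (7). For such a set, condition on $\mathcal H$ and on the labels outside $T$. The function $D_{S\cup T}$ is then fixed, and $Y_T$ has law $\bigotimes_{j\in T}P_j$. The function is centered under $Q_j$ in each argument, so Assumption 2.1 can be applied one coordinate at a time. This yields
$$
\mathbb E\Big[\int|D_{S\cup T}(a,Y_T)|^2\,dQ_S(a)\ \Big|\ \mathcal H\Big]\le\kappa^{|T|}\,\mathbb E[\|D_{S\cup T}\|^2\mid\mathcal H].
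$$
Taking $S=\emptyset$ proves (9).

For (8), multiply by $\omega_S(\pi^{(k+1)})$ and sum over the $k$-sets $S$ that meet $J$. Every resulting union $S\cup T$ meets $J$, and a union of size $l$ occurs at most $\binom lk$ times. Finally use $\pi^{(k+1)}\ge\pi^{(l)}$. ∎

**Lemma A.2 (Downward recursion).** Suppose Assumption 2.1 holds, and let $\beta\in(0,1]$. Let $\rho$ be any random rule with $|\rho|\le b$, possibly depending on all the labels. Then $v_k\le\mathbb ER_k$ for every $k$, and for every $j\ge1$,
$$
\sum_{k\ge j}\kappa^k\,\mathbb ER_k\le4\sum_{k\ge j}\Big(\frac{12\kappa r}{\beta}\Big)^k\,\mathbb E\mathcal V_k(\rho).
\tag{10}
$$

*Proof.* The vector $\rho$ is feasible in line 3. By (6) and monotonicity,
$$
A_k\le2\mathcal V_k(\rho)+2e_k^2,\qquad \mathcal V_k(\pi^{(k)})\le2A_k+2e_k^2.
\tag{11}
$$
The second inequality, together with (8) and (4), gives $v_k\le\mathbb ER_k$ by downward induction.

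Set $x_k=\kappa^k\mathbb ER_k$ and $\gamma=6/\beta$. The first inequality in (11), together with (8) and (4), now gives
$$
x_k\le4\kappa^k\,\mathbb E\mathcal V_k(\rho)+\gamma\sum_{l>k}\binom lkx_l .
\tag{12}
$$
Let $c_k=(2\gamma)^kk!$. Since $\gamma\ge6$,
$$
\gamma\sum_{k<l}\binom lkc_k\le\gamma\big(e^{1/(2\gamma)}-1\big)c_l\le\tfrac34c_l\le c_l-1 .
$$
Multiply (12) by $c_k$, sum over $k\ge j$, and cancel. The result is $\sum_{k\ge j}x_k\le4\sum_{k\ge j}c_k\kappa^k\,\mathbb E\mathcal V_k(\rho)$. Since $k!\le r^k$, this proves (10). ∎

**Lemma A.3 (Stability).** For every $\rho\ge0$ and every $J\subseteq[n]$,
$$
\hat{\mathcal V}_k^J(\pi^{(k)})-\hat{\mathcal V}_k^J(\pi^{(k)}+\rho)\le A_k|\rho|/b .
$$

*Proof.* For $J=[n]$, compare the minimizer in line 4 with that minimizer plus $\rho$. Each summand of $\hat{\mathcal V}_k$ is nonincreasing in the rule. The decrease of a partial sum is therefore at most the decrease of the full sum. ∎

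### A.3 Proof of Proposition 2.2

Apply the argument of Lemma A.1 with empty history and $S=\emptyset$. If $P_i=Q_i$ for all $i$, then $\mathbb E|D_S(Y_S)|^2=\mathbb E\|D_S\|^2$, because $D_S$ does not involve $Y_S$. For binary labels and uniform $Q_i$, changing one argument reverses the sign of $D_S$. Hence $|D_S(Y_S)|=\|D_S\|$. ∎

### A.4 Proof of Theorem 2.3

The label count follows from (3). Fix $\eta>0$. By searching a countable dense set, choose a measurable rule $\pi^\circ(Y)$ with $|\pi^\circ|\le m$ and $\mathcal V(\pi^\circ)\le\mathcal V^*(m)+\eta$.

Apply Lemma A.2 with $\beta=1$ and $\rho=48\kappa r\,\pi^\circ$. Using (9) and (5),
$$
\mathbb E|\hat U-U|^2\le\sum_k\kappa^kv_k\le4\sum_k4^{-k}\,\mathbb E\mathcal V_k(\pi^\circ)\le\mathbb E\mathcal V^*(m)+\eta .
$$
Let $\eta\downarrow0$. ∎

### A.5 Proof of Theorem 2.4

The label count follows from (3). Write
$$
\delta=b/m,\qquad v=V_d(\pi^\circ),\qquad s=\sum_{k\ne d}V_k(\pi^\circ).
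$$
In Steps 1–4, $C$ denotes constants that depend only on $(r,\kappa,\varepsilon)$. They do not depend on $\Lambda$ or on the parameter $L\ge1$ introduced in Step 2.

**Step 1: bounds up to constants.** Apply Lemma A.2 with $\beta=1$ and $\rho=\delta\pi^\circ$. By (5) and (8),
$$
\mathbb EA_k+v_k\le C\sum_{l\ge k}V_l(\pi^\circ),\qquad \mathbb Ee_k^2\le C\sum_{l>k}V_l(\pi^\circ).
\tag{13}
$$
In particular, $\mathbb EA_k\le C(v+s)$ for every $k$. For $k>d$ we have $\mathbb EA_k+v_k\le Cs$, and also $\mathbb Ee_d^2\le Cs$.

**Step 2: the undersampled units carry little noise.** Put
$$
\rho=\pi^\circ/L,\qquad J=\{i:\pi_i^{(d)}<\rho_i\}.
$$
The set $J$ is $\mathcal H_d$-measurable, and $|\rho|/b\le1/(\delta L)$. Adding $\rho$ at least doubles $\pi^{(d)}$ on $J$. By (5), it at least halves every summand of $\hat{\mathcal V}_d^J(\pi^{(d)})$. Lemma A.3 therefore gives
$$
\hat{\mathcal V}_d^J(\pi^{(d)})\le 2A_d/(\delta L).
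$$
With (6) and (13), this yields
$$
v_d^J\le\frac{4\,\mathbb EA_d}{\delta L}+2\,\mathbb Ee_d^2\le C(v/L+s).
\tag{14}
$$
For $l>d$, we simply have $v_l^J\le v_l\le Cs$.

**Step 3: the lower orders.** Let $k<d$. Lemma A.3 and (6) give
$$
\hat{\mathcal V}_k^J(\pi^{(k)})\le\hat{\mathcal V}_k^J(\pi^{(k)}+\rho)+\frac{A_k}{\delta L}\le2\mathcal V_k(\rho)+2(e_k^J)^2+\frac{A_k}{\delta L}.
$$
Using (6) once more,
$$
v_k^J\le4V_k(\rho)+6\,\mathbb E(e_k^J)^2+\frac{2\,\mathbb EA_k}{\delta L}.
$$
By (5), $V_k(\rho)\le(2L)^ks$. Since $k+1\le d$, the set $J$ is $\mathcal H_{k+1}$-measurable, and (8) gives $\mathbb E(e_k^J)^2\le C\sum_{l>k}v_l^J$. Downward induction from (14) now shows that
$$
v_k^J\le C(v/L+L^rs)\qquad(k<d).
$$
Outside $J$ we have $\pi^{(k)}\ge\pi^{(d)}\ge\rho$. The sets that miss $J$ therefore contribute at most $V_k(\rho)$ to $v_k$. Combining this with Step 1 and $\hat\pi\ge\pi^{(k)}$,
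$$
\sum_{k\ne d}\mathbb E\mathcal V_k(\hat\pi)\le C(v/L+L^rs).
\tag{15}
$$

**Step 4: order $d$.** The comparator $\pi^\circ$ is feasible in the final minimization, and $\hat{\mathcal V}_k(\pi^{(1)}+\pi^\circ)\le A_k$ for every $k$. Therefore
$$
\hat{\mathcal V}_d(\hat\pi)\le\hat{\mathcal V}_d(\pi^{(1)}+\pi^\circ)+B,\qquad B=\sum_{k\ne d}\Lambda^{k-d}A_k .
$$
Step 1 gives $\mathbb EB\le C(v/\Lambda+\Lambda^rs)$. Two applications of (6) give
$$
\mathcal V_d(\hat\pi)^{1/2}\le\mathcal V_d(\pi^\circ)^{1/2}+2e_d+B^{1/2}.
$$
Square this using $(x+y)^2\le(1+\varepsilon/3)x^2+(1+3/\varepsilon)y^2$, and take expectations:
$$
\mathbb E\mathcal V_d(\hat\pi)\le(1+\varepsilon/3)v+C(v/\Lambda+\Lambda^rs).
\tag{16}
$$

**Step 5: conclusion.** Choose $\Lambda$ and $L$ so large that $C/\Lambda\le\varepsilon/3$ in (16) and $\kappa^rC/L\le\varepsilon/3$ in (15). With a new constant $C=C(r,\kappa,\varepsilon)$,
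$$
\mathbb E\mathcal V_d(\hat\pi)+\kappa^r\sum_{k\ne d}\mathbb E\mathcal V_k(\hat\pi)\le(1+\varepsilon)v+Cs.
\tag{17}
$$
This implies the first assertion. Together with (9), it implies the second. ∎

### A.6 Proof of Corollary 2.5

Fix an admissible $\varphi$ and let $\pi_i^\circ=m\varphi(X_i)/\sum_j\varphi(X_j)$. These probabilities are uniformly of order $m/n$, so they are eventually at most $1/2$. We apply (17) conditionally on the covariates and then average. Expectations below include the covariates.

Let
$$
\bar h_S=\binom nr^{-1}\sum_{I\supseteq S,\ |I|=r}\{h(Z_I)-\theta^*\},
$$
regarded as a function of the labels in $S$. Then $D_S$ is obtained by centering $\bar h_S$ under each $Q_i$, $i\in S$. This operation is an orthogonal projection in $L^2(Q_S)$. Counting tuples gives $\sup|D_S|=O(n^{-|S|})$.

*Orders $k>d$.* The last bound gives $\mathbb E\mathcal V_k(\pi^\circ)=O(m^{-k})=o(m^{-d})$.

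*Orders $k<d$.* The terms $h(Z_I)$ and $h(Z_{I'})$ are uncorrelated unless $|I\cap I'|\ge d$. For $|S|=k$, there are $O(n^{2r-k-d})$ such pairs with $I,I'\supseteq S$. Since $dQ_i/dP_i\le\kappa$,
$$
\mathbb E\|D_S\|^2\le\kappa^k\,\mathbb E\bar h_S(Y_S)^2=O(n^{-k-d}).
$$
Thus $\mathbb E\mathcal V_k(\pi^\circ)=O(m^{-k}n^{-(d-k)})=o(m^{-d})$.

*Order $d$.* Uniformly in the values $z_S$,
$$
\bar h_S=\binom rd\binom nd^{-1}\big\{h_d(z_S)-\theta^*+O_{L^2}(n^{-1/2})\big\}.
$$
Centering $h_d$ under every $Q_i$ gives the same function as centering $g_d$. Its squared norm is therefore at most
$$
\int g_d^2\,dQ_S\le s_d(X_S)+O\Big(\sum_{i\in S}\mathrm{TV}(P_i,Q_i)\Big).
$$
Also, $n^{-1}\sum_j\varphi(X_j)\to1$ boundedly. It follows that
$$
\limsup_{n\to\infty} m^d\,\mathbb E\mathcal V_d(\pi^\circ)\le d!\binom rd^2\,\mathbb E\Big[s_d\Big/\prod_{i\le d}\varphi(X_i)\Big].
$$

It remains to remove the factor $\kappa^d$ from the order-$d$ term of (9). In the proof of Lemma A.1, bound that term using
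$$
\int D_T^2\,dP_T\le\|D_T\|^2+\sup|D_T|^2\sum_{i\in T}\mathrm{TV}(P_i,Q_i).
$$
Since $\omega_T(\hat\pi)\le(n/b)^d$, the additional terms sum to $o(m^{-d})$ in expectation. Hence $\mathbb E(\hat U-U)^2$ is at most the left side of (17), averaged over the covariates, plus $o(m^{-d})$.

Finally, $\mathbb E(\hat U-\theta^*)^2=\mathbb E(\hat U-U)^2+\mathrm{Var}(U)$, and $\mathrm{Var}(U)=O(n^{-d})=o(m^{-d})$. Take the infimum over $\varphi$. ∎

### A.7 Proof of Theorem 2.6

For $k<r$, the sequence $\mathbb E[e_k^2\mid\mathcal H_j]$, $j=k+1,k,\dots,1$, is a nonnegative martingale. By the maximal inequality, applied conditionally on $\mathcal H_{k+1}$, the event
$$
G_k=\Big\{\max_{j\le k}\mathbb E[e_k^2\mid\mathcal H_j]\le\beta^{-1}\mathbb E[e_k^2\mid\mathcal H_{k+1}]\Big\}
$$
has probability at least $1-\beta$.

We claim that, on $G=\bigcap_{k<r}G_k$,
$$
\mathbb E[\mathcal V_k(\pi^{(k)})\mid\mathcal H_j]\le R_k\qquad\text{for all }j\le k\le r .
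$$
For $k=r$ this follows from (11). For $k<r$, use (11), the definition of $G_k$, inequality (8), and the claim for $l>k$ at time $k+1$. The resulting upper bound is exactly (4), which completes the induction.

By (9), we have $\mathbb E[|\hat U-U|^2\mid\mathcal H_1]\le\beta\Delta^2$ on $G$. Both $G$ and $\Delta$ are $\mathcal H_1$-measurable. The conditional Markov inequality gives
$$
\mathbb P(|\hat U-U|>\Delta)\le(r-1)\beta+\beta=\alpha .
$$

For the first width bound, take $\pi^\circ$ as in Section A.4 and apply Lemma A.2 with $\rho=(48\kappa r/\beta^2)\pi^\circ$. By (5),
$$
\mathbb E\Delta^2\le\frac4\beta\sum_k(\beta/4)^k\,\mathbb E\mathcal V_k(\pi^\circ)\le\mathbb E\mathcal V^*(m)+\eta .
$$
Let $\eta\downarrow0$. For the second width bound, apply Lemma A.2 with $\rho=(b/m)\pi^\circ$ and use the second inequality in (5). ∎

### A.8 Proof of Theorem 3.1

Take $X_i=i$, so that any sum of functions of $r$ labels is a $U$-statistic of order $r$.

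Call $K\subseteq[n]$ a *certificate* for a labeling if its labels on $K$ determine $U$. In that case $D_S=0$ for every nonempty $S$ disjoint from $K$. The rule equal to $1$ on $K$ and $1/n$ elsewhere then shows that $\mathcal V^*(|K|+1)=0$. In (a) and (b), the procedure must therefore be almost surely exact on every labeling that has a certificate of size at most $m-1$.

**(a)** Split $n=rq$ units into blocks $B_1,\dots,B_q$ of size $r$. With labels in $\{0,1\}$, let
$$
U=\sum_{j=1}^q\prod_{i\in B_j}Y_i .
$$
Place exactly one zero in each block, independently and uniformly. This labeling has a certificate of size $q$. Changing one of its zeros to one gives a labeling with a certificate of size $q-1+r\le m-1$, and with a different value of $U$.

An exact procedure must therefore query every zero. Finding a uniformly placed zero takes at least $(r+1)/2$ queries on average. The expected total is at least $q(r+1)/2\ge rm/4$.

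**(b)** The units are the edges of a complete $q$-ary tree of depth $r$, with labels in $\{0,1\}$. Let $U$ be the sum, over root-to-leaf paths, of the product of the labels along the path.

Draw a uniform path $f_1,\dots,f_r$. Let $y^{(j)}$ equal one on $f_1,\dots,f_j$ and zero elsewhere. The $rq$ edges leaving the internal vertices of the path form a certificate for each $y^{(j)}$. The labelings $y^{(r-1)}$ and $y^{(r)}$ differ only at $f_r$ and give different values of $U$. Hence the run on $y^{(r-1)}$ queries $f_r$ almost surely.

In that run, there is therefore a first round $t\le r-1$ in which some $f_l$ with $l>t$ is queried. Before round $t$, the only path edges queried are among $f_1,\dots,f_{t-1}$. With the same internal randomness, the batch in round $t$ thus coincides with the batch in round $t$ of the run on $y^{(t-1)}$.

Given $f_1,\dots,f_{t-1}$, the latter run is independent of the rest of the path. Each edge it queries is one of $f_{t+1},\dots,f_r$ with probability at most $q^{-2}$. If the expected number of labels is at most $N$ on every labeling, a union bound gives $1\le(r-1)Nq^{-2}$.

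**(c)** Take two groups of $N$ units with labels in $\{-1,1\}$, and let $U=\bar Y_1\bar Y_2$ be the product of the group averages. Under $P^+$, the label means in the two groups are $(m^{-1/2},0)$. Under $P^-$, they are $(0,m^{-1/2})$. We keep $m$ fixed and take $N$ large.

We may truncate $\hat\pi$ at one and set it to one on previously labeled units, since neither change increases $\mathcal V$. Let $mx$ and $mz$ be its sums over the two groups. The budget condition is then $\mathbb E(x+z)\le1+\varepsilon_0$.

Let $u_j$ be $N^{-2}$ times the sum of $\omega(\hat\pi_i)$ over group $j$. Direct calculation and the Cauchy–Schwarz inequality give
$$
\mathcal V(\hat\pi)=\bar Y_2^2u_1+\bar Y_1^2u_2+u_1u_2,\qquad u_1\ge\frac1{mx}-\frac1N,\qquad u_2\ge\frac1{mz}-\frac1N .
\tag{18}
$$

Define
$$
F_+(x,z)=\frac1z+\frac1{xz},\qquad F_-(x,z)=\frac1x+\frac1{xz}.
$$
These functions are strictly convex. On $\{x+z\le1\}$, both have minimum $F^*=(1+\sqrt2)^2$, and their minimizers are different. Under each law, the corresponding rule $\pi^\circ$, constant on each group, satisfies $m^2V(\pi^\circ)\to F^*$ as $N\to\infty$.

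Let $\lambda>0$ be the common Lagrange multiplier, and put
$$
\Gamma_\pm=F_\pm+\lambda(x+z-1)-F^*\ \ge0 .
$$
The two functions vanish at different points and diverge at the boundary of the positive quadrant and at infinity. Hence $\Gamma_++\Gamma_-\ge c_0$ for an absolute constant $c_0>0$.

Each new label contributes at most $1/m$ to the Kullback–Leibler divergence between the histories under $P^+$ and $P^-$. For $\varepsilon_0\le1/2$, this divergence is at most $3/2$. By Pinsker's inequality, the total variation distance is below $7/8$. Therefore
$$
\mathbb E_\pm\min\{\Gamma_\pm,c_0\}\ge c_0/16
$$
for at least one of the two signs.

Now consider $m^2\mathcal V(\hat\pi)+\lambda(x+z-1)-F^*$, which is always at least $-\lambda-F^*$. If $\max\{mx,mz\}>\sqrt N$, it exceeds $c_0$ for large $N$. Otherwise, (18) and the law of large numbers show that it is at least $(1-o(1))\Gamma_\pm-o(1)$ outside an event of vanishing probability. These bounds are uniform over procedures. For the sign selected above,
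$$
m^2\,\mathbb E_\pm\mathcal V(\hat\pi)\ge F^*+c_0/16-\lambda\varepsilon_0-o(1).
$$
Choosing $\varepsilon_0$ small, and then $N$ large, proves (c). ∎
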